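\documentclass[12pt, parskip=full]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\usepackage[round]{natbib}
\usepackage{hyperref}

\title{Unique and Essential Stationary Equilibria of Mean Field Games with Finite State and Action Space Can Unravel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stationary equilibria of discounted mean field games are expected to describe long finite horizons and to withstand small changes of the model. We show that both expectations fail on open sets of games with finite state and action space. Around a three-state game with constant rates and affine rewards, one strategy is strictly optimal against every constant distribution, but no finite horizon equilibrium with zero terminal reward uses it near a stationary distribution. On a set of four-state games that is open in the Lipschitz metric, the stationary equilibrium is unique, essential and globally attracting under myopic adjustment. Yet after an arbitrarily small change of one reward, every dynamic equilibrium starting there leaves at once, at a speed bounded away from zero. With at least four states, every interior, regular and controllable equilibrium of a smooth game that has a single randomization loses its long-run robustness under a change of rewards that preserves all stationary best replies. With two states, a unique stationary equilibrium meets both expectations.
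\end{abstract}

\textbf{Keywords:} mean field game, essential equilibrium, stationary equilibrium, dynamic equilibrium, turnpike, unravelling

\textbf{JEL Classifications:} C73, C72, C62

\section{Introduction}

Mean field games go back to \citet{LasryLions} and \citet{Huang}. They model a continuum of players who interact through the distribution of their states. For games in continuous time with finitely many states and actions, \citet{Doncel} prove that dynamic equilibria exist, and \citet{NeumannA} proves that stationary equilibria exist and shows how to compute them. Dynamic equilibria solve a forward-backward system, so applications often stop at the stationary ones.

Three arguments support this practice. First, equilibria with a long finite horizon should spend most of their time near a stationary equilibrium. Results of this kind hold under monotonicity or contraction assumptions \citep{CLLP,Gomes} and in an example of \citet{Kolokoltsov}; see \citet{Aydin} for recent work on the link between the two settings. Second, stationary equilibria are the rest points of the myopic adjustment process of \citet{NeumannB}. Third, they tend to be robust. \citet{NeumannC} studies the equilibria that are essential in the sense of \citet{WuJiang}, meaning that every nearby game has a nearby stationary equilibrium. She gives a genericity theorem and shows that a unique stationary equilibrium is always essential.

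Essentiality compares the stationary equilibria of two games. A population, however, cannot jump from one distribution to another. If the game changes slightly, the players have to follow a dynamic equilibrium of the new game that starts from the old distribution. We call a stationary equilibrium \textit{dynamically essential} if some such path stays close to it on any given bounded time interval, and \textit{permanently essential} if some such path stays close forever.

This paper asks whether a typical game has at least one stationary equilibrium that is dynamically essential, and at least one that is a limit of finite horizon equilibria. Both answers are negative. For every discount rate in $(0,1)$ we obtain the following results.
\begin{itemize}
\item On an open set of three-state games, in the uniform metric of \citet{NeumannC}, no stationary equilibrium is a limit of finite horizon equilibria with zero terminal reward. This holds for all initial distributions, all selections of equilibria and all time windows (Theorem \ref{thm:horizon}).
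\item On a set of four-state games that is open in the Lipschitz metric, the stationary equilibrium is unique and essential and attracts every myopic trajectory, but it is not dynamically essential. An arbitrarily small tax or subsidy makes every dynamic equilibrium leave it immediately (Theorem \ref{thm:tax}). If myopic stability is dropped, three states suffice for a failure of dynamic essentiality (Theorem \ref{thm:three}).
\item Consider any continuously differentiable game with at least four states and an interior equilibrium with a single randomization that satisfies two rank conditions. The rewards can be changed, without changing any stationary best reply, so that this equilibrium is not permanently essential (Theorem \ref{thm:general}).
\item With two states, a unique stationary distribution is permanently essential and is the turnpike of all finite horizon equilibria (Theorem \ref{thm:two}). Hence, for games with a unique stationary equilibrium, three is the least number of states for either failure.
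\end{itemize}

The negative results rest on one observation. Suppose that players earn a rent in some states and pay its present value when they enter them. Against a constant distribution the two payments cancel, however the rent depends on the distribution. Stationary equilibria, essentiality and myopic adjustment therefore do not see the rent. Along a moving distribution it produces capital gains and losses. We choose it so that a departure from the stationary equilibrium, once it is certain to happen, pays to be anticipated. The equilibrium then unravels back to time zero.

The change of rewards is the reward shaping of \citet{Ng}, with a potential that depends on the population. Unravelling is familiar from backward induction and from speculative attacks \citep{Krugman}, and self-fulfilling departures from a steady state are familiar from \citet{Matsuyama}. Our local analysis combines the root counting of \citet{BlanchardKahn} and \citet{KehoeLevine} with sliding modes \citep{Utkin}. Root counting can show that all paths leave a steady state eventually, but it does not exclude paths that leave later and later as the perturbation vanishes. Theorems \ref{thm:tax} and \ref{thm:three} exclude them.

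For long horizons, it is classical that infinite horizon equilibria are in general limits only of approximate finite horizon equilibria \citep{FudenbergLevine}. \citet{Cirant} constructs oscillating equilibria of non-monotone mean field games, and \citet{Masoero} shows that the minimizers of a potential game need not become stationary. These results concern particular equilibria, whereas Theorem \ref{thm:horizon} concerns all of them. The closest result we know is that of \citet{Zinkevich}, who find two-player stochastic games in which value iteration cycles and the unique stationary equilibrium is mixed. In Theorem \ref{thm:horizon} the stationary strategy is the strict best reply to every constant distribution.

Our results concern exact equilibria without aggregate randomness, and the examples use strong interactions. We do not characterize the dynamically essential equilibria of an arbitrary game.

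Section \ref{sec:model} sets up the model and a class of entry games. Section \ref{sec:horizon} treats finite horizons, Section \ref{sec:perturbation} treats perturbations of the game, and Section \ref{sec:positive} contains the positive results.

\section{Stationary and Dynamic Equilibria of Mean Field Games with Finite State and Action Space}
\label{sec:model}

We use the model of \citet{NeumannA,NeumannC}. The states are $\mathcal S=\{1,\dots,S\}$ and the actions are $\mathcal A=\{1,\dots,A\}$. The discount rate $\beta\in(0,1)$ is arbitrary but fixed, and our examples depend on it. Distributions $m\in\mathcal P(\mathcal S)$ are row vectors. A game $G=(Q,r)$ consists of rewards $r_{ia}(m)$ and transition rates $Q_{ija}(m)$, where each matrix $Q_{\cdot\cdot a}(m)$ is a conservative generator.

\begin{assumption}
\label{ass}
The rates are Lipschitz continuous in $m$ and the rewards are continuous in $m$.
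\end{assumption}

Let $\mathcal G$ be the set of games satisfying Assumption \ref{ass}, with the metric $d(G,G')=\|Q-Q'\|_\infty+\|r-r'\|_\infty$. We also use the Lipschitz distance
$$d_L(G,G')=d(G,G')+\operatorname{Lip}(Q-Q')+\operatorname{Lip}(r-r'),$$
which is a complete metric on the games with Lipschitz rewards.

A strategy $\pi$ assigns to each state $i$ and time $t$, measurably, a distribution $\pi_i(t)$ over the actions. It induces a generator $Q^\pi$ and a reward vector $r^\pi$. Given a continuous flow $m$ and a horizon $T\le\infty$, the law of a player solves $\dot x=xQ^{\pi}(m)$, and her payoff is $\int_0^Te^{-\beta t}\,x\,r^\pi(m)\,\mathrm dt$. There is no terminal reward.

\begin{definition}
A \textit{dynamic equilibrium} with horizon $T$ is a pair $(m,\pi)$ such that $\dot m=mQ^\pi(m)$ and $\pi$ is optimal against $m$ from the initial law $m(0)$. A \textit{stationary equilibrium} is a pair $(m^*,\pi^*)$, constant in time, such that $m^*Q^{\pi^*}(m^*)=0$ and $\pi^*$ is optimal against $m^*$, for $T=\infty$, from every initial law.
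\end{definition}

Every game in $\mathcal G$ has a dynamic equilibrium for every initial distribution and horizon \citep{Doncel}, and it has a stationary equilibrium \citep[Theorem 4.1]{NeumannA}. A stationary equilibrium is \textit{essential} if each of its neighbourhoods contains a stationary equilibrium of every game that is sufficiently close in $d$. A unique stationary equilibrium is essential \citep[Corollary 3.2]{NeumannC}. A \textit{myopic trajectory} is a solution of $\dot m=mQ^\pi(m)$ in which $\pi(t)$ is an optimal stationary strategy against the constant flow $m(t)$.

\begin{definition}
A stationary equilibrium $(m^*,\pi^*)$ of $G$ is \textit{dynamically essential} if for all $\eta>0$ and $t_0<\infty$ there is a $\delta>0$ with the following property. Every $G'$ with $d(G,G')<\delta$ has an infinite horizon equilibrium with $m(0)=m^*$ and $|m(t)-m^*|<\eta$ for all $t<t_0$. It is \textit{permanently essential} if this also holds for $t_0=\infty$.
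\end{definition}

We first recall the standard description of best replies.

\begin{lemma}
\label{lem:value}
For every game, continuous flow $m$ and horizon $T$ the equation
\begin{equation}
\label{eq:hjb}
\dot V_i=\beta V_i-\max_{a\in\mathcal A}\Big\{r_{ia}(m)+\sum_jQ_{ija}(m)V_j\Big\},\qquad V(T)=0\text{ if }T<\infty,
\end{equation}
has a unique bounded solution. A strategy is optimal if and only if, at almost every time, it uses only maximizers in all states of positive probability. If the data of a second game along a second flow differ from these data by at most $\delta\le1$ at all times, then the solutions differ by at most $C\delta$, where $C$ depends only on the first game.
\end{lemma}

\begin{proof}
Let $\Lambda\ge1+\|Q\|_\infty$. The bounded solutions of \eqref{eq:hjb} are the solutions of
$$V_i(t)=\int_t^Te^{-(\beta+\Lambda)(u-t)}\max_a\Big\{r_{ia}(m(u))+\Lambda V_i(u)+\sum_jQ_{ija}(m(u))V_j(u)\Big\}\,\mathrm du.$$
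The right-hand side is a contraction with modulus $\Lambda/(\beta+\Lambda)$. This gives the first and the last claim. Differentiating $e^{-\beta t}x(t)V(t)$ shows that the payoff of a strategy equals $x(0)V(0)$ minus the expected discounted shortfall of its actions from the maximum in \eqref{eq:hjb}.
\end{proof}

Changing a strategy in states of probability zero does not change the flow. We therefore assume that equilibrium strategies use maximizers in all states. In particular, the continuation of an equilibrium from any time on is again an equilibrium. Statements about actions and derivatives are meant for almost every time.

For a continuous $\varphi:\mathcal P(\mathcal S)\to\mathbb R^S$ let $G[\varphi]$ be the game with the rates of $G$ and the rewards
$$r_{ia}(m)+\beta\varphi_i(m)-\sum_jQ_{ija}(m)\varphi_j(m).$$

\begin{lemma}
\label{lem:shaping}
The games $G$ and $G[\varphi]$ have the same optimal stationary strategies against every constant flow. Hence they have the same stationary equilibria, the same essential stationary equilibria and the same myopic trajectories.
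\end{lemma}

\begin{proof}
For constant $m$ and $T=\infty$, adding $\varphi(m)$ to the solution of \eqref{eq:hjb} for $G$ gives the solution for $G[\varphi]$, with the same maximizers. Essentiality is preserved because $G\mapsto G[\varphi]$ is a homeomorphism of $\mathcal G$.
\end{proof}

All our examples belong to the following class, in which \eqref{eq:hjb} reduces to a scalar equation.

\begin{definition}
An \textit{entry game} with price $\varphi(m)\in\mathbb R$ and benefit $b(m)\in\mathbb R$ has two actions. State 1 is called outside and the other states are called inside.
\begin{itemize}
\item In an inside state both actions have the same rates, and the rate $\mu(m)$ to state 1 is the same for all inside states. The reward is $\gamma\varphi(m)$ for action 1 and $\gamma\varphi(m)-1$ for action 2.
\item Outside, action 2 has total leaving rate $\alpha_0(m)$ and reward $0$. Action 1, called entering, has total leaving rate $\alpha_0(m)+\alpha$ and reward $\alpha(b(m)-\varphi(m))$.
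\end{itemize}
Here $\alpha>0$ and $\gamma=\beta+\mu+\alpha_0$ are required to be constants. We put $\kappa=\gamma+\alpha$ and write $a(t)$ for the probability of action 1 in state 1.
\end{definition}

Up to a term common to all states and actions, a change of the price is a transformation as in Lemma \ref{lem:shaping}.

\begin{lemma}
\label{lem:entry}
Let $G_0$ be an entry game. Along any flow, its values satisfy $V_i=V_1+D$ for all inside states $i$. With $s=D-\varphi(m)+b(m)$ we have
\begin{equation}
\label{eq:D}
\dot D=\gamma(s-b(m))+\alpha s_+
\end{equation}
and
\begin{equation}
\label{eq:bound}
D(t)\le\int_t^Te^{-\kappa(u-t)}\big(\kappa\varphi(m(u))-\alpha b(m(u))\big)\,\mathrm du.
\end{equation}
If $d(G,G_0)\le\delta$ and $\delta$ is small, then against the same flow the players of $G$ use action 1 inside, enter when $s>C\delta$, and do not enter when $s<-C\delta$. If moreover $b\equiv1$, then against every constant flow, for $T=\infty$, action 1 is the only optimal action of $G$ in every state.
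\end{lemma}

\begin{proof}
The contraction in the proof of Lemma \ref{lem:value} preserves the functions that agree on all inside states. Subtracting the equations for an inside state and for state 1 gives \eqref{eq:D}. Since $s_+\ge s$, we have $\dot D\ge\kappa D-(\kappa\varphi-\alpha b)$, and integration gives \eqref{eq:bound}.

In $G_0$ the advantage of action 1 is $1$ inside and $\alpha s$ outside. By Lemma \ref{lem:value} the advantages in $G$ differ from these by $O(\delta)$. For a constant flow and $b\equiv1$, equation \eqref{eq:D} gives $s=\gamma/\kappa>0$.
\end{proof}

\section{Stationary Equilibria Need Not Be Limits of Finite Horizon Equilibria}
\label{sec:horizon}

Our first main result concerns a game whose stationary analysis is trivial, since entering is strictly optimal against every constant distribution. Close to a finite horizon, however, entry must stop. We show that near the stationary distribution a pause in entry causes a loss so large that there can be no first moment at which it begins.

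\begin{theorem}
\label{thm:horizon}
There are a game $G_0$ with three states, two actions, constant rates and affine rewards, a distribution $m^\circ$, and $\eta,\delta>0$ such that every $G\in\mathcal G$ with $d(G,G_0)<\delta$ has the following properties.
\begin{itemize}
\item[(i)] Against every constant flow, action 1 is the only optimal action in every state. All stationary equilibrium distributions lie within $\eta/2$ of $m^\circ$. If $G$ has constant rates, then the stationary equilibrium is unique and essential and attracts all myopic trajectories.
\item[(ii)] In every equilibrium with a finite horizon, the players in state 1 use action 2 whenever $|m(t)-m^\circ|\le\eta$.
\item[(iii)] There are no finite horizon equilibrium flows $m^k$ and times $t_k$ such that $m^k(t_k+\cdot)$ converges to a stationary equilibrium distribution uniformly on an interval of positive length.
\end{itemize}
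\end{theorem}

\begin{proof}
\textit{Step 1: The game.}

Put $\rho=\beta/10$ and $K=10^4$. A player in state 1 moves to state 2 at rate $\rho$ under action 1 and does not move under action 2. The transitions $2\to3$, $2\to1$ and $3\to1$ have rate $\rho$. Let $G_0$ be the entry game with these rates and
$$b\equiv1,\qquad\varphi(m)=2+Km_3.$$
Thus $\alpha=\rho$, $\gamma=11\rho$ and $\kappa=12\rho$. Under action 1 the chain is irreducible with invariant distribution $m^\circ=(\frac12,\frac14,\frac14)$. In the coordinates $Y=m_1-\frac12$ and $Z=\frac14-m_3$ the dynamics of $G_0$ read
\begin{equation}
\label{eq:YZ}
\dot Y=-2\rho Y+u,\qquad\dot Z=\rho Y-2\rho Z,\qquad u=\rho(1-a)(\tfrac12+Y)\ge0.
\end{equation}
Along an equilibrium flow of a game $G$ we always compute $D$ and $s$ in $G_0$.

\textit{Step 2: There is an $\eta_1>0$ such that, if $d(G,G_0)<\eta_1$, every finite horizon equilibrium of $G$ satisfies $|s(t)|>\eta_1$ whenever $|m(t)-m^\circ|\le\eta_1$.}

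Suppose not. After shifting time we find games $G_k\to G_0$ and equilibria with horizons $T_k\ge0$ such that $m^k(0)\to m^\circ$ and $s_k(0)\to0$. Put $t_1=3\gamma/(K\rho^2)$, so that $\kappa t_1=0.0396$ and $\rho t_1=0.0033$. We have $D_k(0)\to1+K/4$, while \eqref{eq:bound} gives $D_k(0)\le\kappa T_k(2+K)$. Hence $T_k>t_1$ for large $k$.

Extend $m^k$ beyond $T_k$ by \eqref{eq:YZ} with $a=1$. The integrand in \eqref{eq:bound} is positive, so the inequality remains true when we integrate up to infinity. Along a subsequence, $m^k$ converges locally uniformly, $a_k$ converges weakly$^*$, and $s_k$ converges uniformly on $[0,t_1]$. The limit solves \eqref{eq:YZ} with $Y(0)=Z(0)=0$, so $Y,Z\ge0$. On $[0,t_1]$, Lemma \ref{lem:entry} shows that $a=0$ wherever $s<0$, and that
$$\dot s=\gamma(s-1)+\rho s_++K\dot Z,\qquad s(0)=0.$$

On this interval $Y\le\rho t_1$. Hence $u\le0.6\rho$ and $Y\le0.6\rho t$, and so $K\dot Z\le K\rho Y\le1.8\gamma t/t_1$. It follows that $\dot s\le\kappa s_+-\gamma+1.8\gamma t/t_1$. By comparison,
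$$s(t)\le-\gamma t\,(1-0.9\,t/t_1)<0\qquad\text{for }0<t\le t_1.$$
Thus nobody enters during $(0,t_1]$, and $u\ge\rho/2$ there.

Write $\hat f=\int_0^\infty e^{-\kappa t}f(t)\,\mathrm dt$. We obtain $\hat u\ge\frac12\rho t_1e^{-\kappa t_1}\ge0.48\rho t_1$, and \eqref{eq:YZ} gives $\hat Z=\rho\hat u/(\kappa+2\rho)^2$. Passing to the limit in \eqref{eq:bound} now yields
$$0=s(0)\le\frac\gamma\kappa-\kappa K\hat Z\le\frac\gamma\kappa\Big(1-1.44\cdot\frac{36}{49}\Big)<0,$$
a contradiction.

\textit{Step 3: Conclusion.}

Under action 1 the dynamics of $G_0$ are linear and converge exponentially to $m^\circ$, and the dynamics of $G$ differ from them by $O(\delta)$. Choose first $\eta<\min\{\eta_1,\frac18\}$ and then $\delta<\eta_1$ sufficiently small. Then every trajectory of $G$ under action 1 eventually stays within $\eta/2$ of $m^\circ$, and it always stays at a distance less than $\eta_1$ if it starts within $\eta$. We also require $C\delta<\eta_1$ for the constant of Lemma \ref{lem:entry}. That lemma now gives (i), because a constant generator close to an irreducible one is irreducible.

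For (ii), let $|m(t)-m^\circ|\le\eta$ and suppose that $s(t)>\eta_1$. By Step 2 and continuity, $s>\eta_1$ for as long as $m$ stays within $\eta_1$ of $m^\circ$. During this time everybody uses action 1, so $m$ does stay there until $T$. This contradicts $s(T)=1-\varphi(m(T))<0$. Hence $s(t)<-\eta_1$, and action 2 is used.

By (ii), $\dot m_1\ge\rho/4$ whenever $|m-m^\circ|\le\eta$, provided $\delta$ is small. Together with (i) this proves (iii).
\end{proof}

\begin{remark}
With $K=0$ the players do not interact. They enter at all times except near the horizon, so $m^\circ$ is the turnpike of all finite horizon equilibria. This game has the same rates and the same stationary best replies as $G_0$. These data therefore cannot decide whether a stationary equilibrium describes long horizons. Some restriction on the terminal reward is unavoidable in Theorem \ref{thm:horizon}, since any stationary equilibrium is supported by using its own value as terminal reward.
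\end{remark}

\section{Essential Stationary Equilibria Need Not Survive Small Perturbations}
\label{sec:perturbation}

From now on the horizon is infinite unless stated otherwise. We begin with a local analysis of equilibria with a single randomization. It yields a general result on permanent essentiality, and we then combine it with an unravelling argument.

Let $G_0$ be a game whose data are continuously differentiable near an interior stationary equilibrium $(m^\circ,\pi^\circ)$ with value $V^\circ$. We call the equilibrium \textit{simply mixed} if exactly two actions are optimal in one state, both have positive probability, and exactly one action is optimal in each other state. After relabelling, these are actions 1 and 2 in state 1.

Let $Q^a$ and $r^a$ be the generator and the reward vector when action 1 has probability $a$ and action 2 has probability $1-a$ in state 1, and the other states use their optimal actions. Let $a^\circ$ be the equilibrium probability. The advantage of action 1 is
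$$\sigma(m,V)=r_{11}(m)-r_{12}(m)+\sum_j\big(Q_{1j1}(m)-Q_{1j2}(m)\big)V_j.$$
For a game $G$, let $G^\epsilon$ be the game in which $r_{11}$ is lowered by the constant $\epsilon$. For $G$ near $G_0$ and small $\epsilon$, the equilibria of $G^\epsilon$ satisfy, near $(m^\circ,V^\circ)$,
\begin{equation}
\label{eq:local}
\begin{gathered}
\dot m=mQ^a(m),\qquad\dot V=\beta V-r^0(m)-Q^0(m)V-(\sigma-\epsilon)_+e_1,\\
a=1\text{ if }\sigma>\epsilon,\qquad a=0\text{ if }\sigma<\epsilon.
\end{gathered}
\end{equation}
Constants in $V$ are irrelevant, so we regard $V$ as an element of $\mathcal V=\mathbb R^S/\mathbb R\mathbf 1$. This space is dual to $\mathcal T=\{\xi:\sum_i\xi_i=0\}$, and both have dimension $n=S-1$.

The following objects refer to $G_0$ at $(m^\circ,V^\circ)$. Let $L$ be the derivative of the map
$$(m,V)\mapsto\big(mQ^{a^\circ}(m),\ \beta V-r^0(m)-Q^0(m)V\big),$$
and write its first component as $\xi\mapsto\xi J$. Let $\ell$ be the derivative of $\sigma$. Put $B=\beta I-Q^0(m^\circ)$, $q=Q_{1\cdot1}(m^\circ)-Q_{1\cdot2}(m^\circ)$, $g=(q,0)\in\mathcal T\times\mathcal V$, and
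$$N(\lambda)=\det\begin{pmatrix}\lambda-L&-g\\ \ell&0\end{pmatrix}=\det(\lambda-L)\;\ell(\lambda-L)^{-1}g.$$
This polynomial has degree at most $2n-1$, and its coefficient of $\lambda^{2n-1}$ is $\ell g$.

The equilibrium is \textit{regular} if $N(0)\ne0$, that is, if the linearized stationary equations are nonsingular. It is \textit{controllable} if each of the sequences $q,qJ,qJ^2,\dots$ and $q,qB,qB^2,\dots$ spans $\mathcal T$. If $\ell g\ne0$, let $P$ be the projection onto $\ker\ell$ along $g$, and let $M$ be the restriction of $PL$ to $\ker\ell$. The characteristic polynomial of $M$ is $N/(\ell g)$.

\begin{lemma}
\label{lem:escape}
Let $S\ge4$ and let $(m^\circ,\pi^\circ)$ be simply mixed and controllable with $\ell g<0$. Assume that $M$ has a simple real eigenvalue $\lambda_1$ with $0<|\lambda_1|<\beta$ and that all other eigenvalues have real part greater than $2$. Let $E$ be the sum of the generalized eigenspaces of these other eigenvalues. Then for every $\theta>0$ there is an $r_0\in(0,1]$ with the following property.

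Let $d_L(G_k,G_0)\to0$ and $0\ne\epsilon_k\to0$. Let $(m^k,\pi^k)\to(m^\circ,\pi^\circ)$ be stationary equilibria of $G_k$ with values $V^k$. For each $k$ take a solution of \eqref{eq:local} for $G_k^{\epsilon_k}$ on $[0,\tau_k)$, and put $\zeta=(m-m^k,V-V^k)$. Suppose that $m(0)=m^k$, $\zeta(0)\to0$ and $|\zeta|\le r_0$. Then $\tau_k<\infty$ for large $k$, and uniformly in $t<\tau_k$,
$$\operatorname{dist}(\zeta(t),E)\le\theta|\zeta(t)|+o(1).$$
\end{lemma}

\begin{proof}
Fix a small $\omega>0$. The constants implied by $O(\cdot)$ depend only on $G_0$. We write $\epsilon=\epsilon_k$, $\varrho=|\zeta(0)|+|\epsilon|$ and $u=m^\circ_1(a-a_k)$, where $a_k$ is the probability of action 1 in state 1 under $\pi^k$. If $r_0$ is small and $k$ is large, then
\begin{equation}
\label{eq:linear}
\dot\zeta=L\zeta+ug+O\big(\omega(|\zeta|+|u|)+(\sigma-\epsilon)_+\big).
\end{equation}
Moreover, $\sigma-\ell\zeta$ is a function of $\zeta$ with Lipschitz constant $O(\omega)$. It vanishes at $\zeta=0$, because $0<a_k<1$.

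\textit{Step 1: Reduction to a linear equation.}

If $\sigma\ne\epsilon$, then $u$ has the sign of $\sigma-\epsilon$ and is bounded away from zero. Also $\dot\sigma=u\,\ell g+O(\omega+r_0+|\epsilon|)$. So $|\sigma-\epsilon|$ decreases at a speed bounded away from zero, and $\sigma=\epsilon$ from some time $t'=O(\varrho)$ on. Up to that time $\zeta=O(\varrho)$, so we may assume $t'<\tau_k$. Since $Pg=0$, equation \eqref{eq:linear} gives
\begin{equation}
\label{eq:transient}
P\zeta(t')=P\zeta(0)+O(\omega\varrho).
\end{equation}

After $t'$ we have $\ell\zeta=\epsilon+O(\omega|\zeta|)$ and $\ell\dot\zeta=O(\omega|\dot\zeta|)$. Applying $\ell$ to \eqref{eq:linear} gives $u=O(|\zeta|)$. Since $N(0)\ne0$, there is a $v_0$ with $Lv_0\in\mathbb Rg$ and $\ell v_0=1$. Put $X=P(\zeta-\epsilon v_0)$. For $t\ge t'$ we obtain
\begin{equation}
\label{eq:X}
\zeta=X+\epsilon v_0+O(\omega|\zeta|),\qquad\dot X=MX+O\big(\omega(|X|+|\epsilon|)\big).
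\end{equation}

\textit{Step 2: No initial value $V(0)$ removes the component of $X$ in $E$.}

Let $v_1$ be an eigenvector of $M$ for $\lambda_1$, and put $\lambda_0=0$. Then $(L-\lambda_j)v_j\in\mathbb Rg$ for $j=0,1$. The first component $\xi_j$ of $v_j$ is not zero. Otherwise $\lambda_j$ would be an eigenvalue of $B$, whose eigenvalues have real part at least $\beta$.

By controllability, $\xi_j=qf_j(J)$ for a nonzero polynomial $f_j$ of degree less than $n$. Let $\chi$ be the characteristic polynomial of $J$. Since $\xi_j(J-\lambda_j)\in\mathbb Rq$, the polynomial $(z-\lambda_j)f_j(z)$ is a constant plus a nonzero multiple of $\chi$. Up to a factor, therefore,
$$f_j(z)=\frac{\chi(z)-\chi(\lambda_j)}{z-\lambda_j}.$$
These two polynomials have degree $n-1$, and their difference has degree exactly $n-2\ge1$. Hence $\xi_0$, $\xi_1$ and $q$ are linearly independent.

It follows that $(0,W)-\epsilon v_0$ lies in the span of $v_1$ and $g$ only if $W=0$ and $\epsilon=0$. Write $X=X^++X^-$ with $X^+\in E$ and $X^-\in\mathbb Rv_1$. Since $\zeta(0)$ has the form $(0,W)$, we get $|X^+(0)|\ge2c\varrho$ with a constant $c>0$ that depends only on $G_0$. For small $\omega$, \eqref{eq:transient} gives $|X^+(t')|\ge c\varrho>0$.

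\textit{Step 3: Conclusion.}

Choose an inner product on $E$ with $\langle MY,Y\rangle\ge2|Y|^2$, and put $R=(|X^-|+|\epsilon|)/|X^+|$. By Step 2, $R(t')\le R_0$ for a constant $R_0$ that does not depend on $\omega$. Since $|\lambda_1|<1$, \eqref{eq:X} gives
$$\tfrac{\mathrm d}{\mathrm dt}|X^+|\ge\big(2-C\omega(1+R)\big)|X^+|,\qquad\dot R\le-R+C\omega(1+R)^2.$$
For small $\omega$ we conclude that $R\le R_0$ throughout. Then $|X^+|$ grows at least like $e^t$, so $\tau_k<\infty$. Moreover, $R(t)\le R_0e^{-(t-t')}+O(\omega)$.

We also have $|X^+(t)|\le C\min\{1,\varrho e^{C(t-t')}\}$. Since $\varrho\to0$, the product $e^{-(t-t')}|X^+(t)|$ tends to zero uniformly in $t$. Hence $|X^-|+|\epsilon|=O(\omega|X^+|)+o(1)$. By \eqref{eq:X} the claim follows if $\omega$ is small compared with $\theta$.
\end{proof}

The hypothesis on the eigenvalues looks special. The next result shows that it can always be met by a transformation as in Lemma \ref{lem:shaping}.

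\begin{theorem}
\label{thm:general}
Let $S\ge4$ and let $(m^\circ,\pi^\circ)$ be an interior, simply mixed, regular and controllable stationary equilibrium of a game $G_0$ that is continuously differentiable near $m^\circ$. Then there is an affine $\varphi$ such that $(m^\circ,\pi^\circ)$ is not permanently essential in $G_0[\varphi]$.
\end{theorem}

\begin{proof}
Let $\varphi(m)=\Phi(m-m^\circ)$ with a linear map $\Phi:\mathcal T\to\mathbb R^S$. Passing to $G_0[\varphi]$ leaves $V^\circ$, $q$, $J$ and $B$ unchanged. It adds $-B\Phi(\xi)$ to the second component of $L(\xi,W)$ and $-q\Phi(\xi)$ to $\ell(\xi,W)$. Hence $\ell(\lambda-L)^{-1}g$ changes by
$$-q\big((\lambda-B)^{-1}B+I\big)\Phi\big(q(\lambda-J)^{-1}\big)=-\lambda\,q(\lambda-B)^{-1}\,\Phi\big(q(\lambda-J)^{-1}\big).$$
We regard $B$ and $J$ as operators on $\mathcal T$. Then $\det(\lambda-L)=\det(\lambda-J)\det(\lambda-B)$, so $N$ changes by
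$$-\lambda\;q\operatorname{adj}(\lambda-B)\;\Phi\big(q\operatorname{adj}(\lambda-J)\big).$$
Both $q\operatorname{adj}(\lambda-B)$ and $q\operatorname{adj}(\lambda-J)$ are polynomials of degree $n-1$. By controllability, the coefficients of each form a basis of $\mathcal T$. The map $\Phi$ induces an arbitrary bilinear form on $\mathcal T$. Hence we can turn $N$ into any real polynomial of degree at most $2n-1$ with the same value at $0$.

We choose $-c(\lambda-\lambda_1)(\lambda-3)^{2n-2}$ with $\lambda_1=N(0)/(9^{n-1}c)$. For large $c>0$ the game $G=G_0[\varphi]$ satisfies the hypotheses of Lemma \ref{lem:escape}.

Suppose that the equilibrium is permanently essential in $G$. Then there are $\epsilon_k\downarrow0$ and equilibria of $G^{\epsilon_k}$ that start at $m^\circ$ and converge to $m^\circ$ uniformly on $[0,\infty)$. By Lemma \ref{lem:value} their values converge uniformly to $V^\circ$. This contradicts Lemma \ref{lem:escape} with $G_k=G$ and $\tau_k=\infty$.
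\end{proof}

Theorem \ref{thm:general} still allows equilibria that leave only after a time that tends to infinity as $\epsilon\to0$. Our second main result removes them.

\begin{theorem}
\label{thm:tax}
There are a game $G_0$ with four states, two actions, constant rates and smooth rewards, and $\delta,t_0>0$, such that every $G$ with $d_L(G,G_0)<\delta$ has the following properties.
\begin{itemize}
\item[(i)] There is a unique stationary equilibrium $(m^*,\pi^*)$. It is essential, and every myopic trajectory converges to $m^*$.
\item[(ii)] If $0<|\epsilon|<\delta$, then every dynamic equilibrium of $G^\epsilon$ with $m(0)=m^*$ satisfies $|m_1(t)-m_1^*|\ge t/8$ for all $t\le t_0$.
\end{itemize}
In particular, $G$ has no dynamically essential stationary equilibrium.
\end{theorem}

\begin{proof}
\textit{Step 1: An affine game.}

A player in state 1 moves to state 2 at rate $1$ under action 1 and does not move under action 2. The transitions $2\to3$, $3\to4$ and $i\to1$ for $i=2,3,4$ have rate $1$. Thus $\alpha=1$ and $\gamma=\beta+1$. Let $m^\circ=(\frac34,\frac18,\frac1{16},\frac1{16})$. In the coordinates
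$$x=\tfrac34-m_1,\qquad w=\big(m_3+m_4-\tfrac18,\ m_4-\tfrac1{16}\big)$$
the dynamics read
\begin{equation}
\label{eq:xw}
\dot x=a(\tfrac34-x)-\tfrac14-x,\qquad\dot w=\Gamma(x,w):=(x-2w_1,\ w_1-2w_2).
\end{equation}
Let $\tilde G_0$ be the entry game with benefit $b=-x$ and price $p\cdot w$, where $p\in\mathbb R^2$. By \eqref{eq:D} it has a simply mixed equilibrium at $m^\circ$, with $a^\circ=\frac13$ and $V^\circ=0$. The triangular form of \eqref{eq:xw} shows that this equilibrium is controllable.

On $\mathcal V$ we use the coordinates $\Delta=V_2-V_1$ and $U=(V_2-V_3,V_3-V_4)$. Then $g$ is the unit vector in the direction of $x$ and $\ell=\Delta-p\cdot w-x$, so $\ell g=-1$. The operator $M$ is given by
\begin{gather*}
\dot w=\Gamma(\Delta-p\cdot w,\,w),\qquad\dot\Delta=\gamma(\Delta-p\cdot w)+U_1,\\
\dot U_1=(\gamma+1)U_1-U_2,\qquad\dot U_2=(\gamma+1)U_2.
\end{gather*}
Its eigenvalues are $\gamma+1>2$, twice, and the roots of
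$$(\lambda-\gamma)(\lambda+2)^2+\lambda\big(p_1(\lambda+2)+p_2\big).$$
By the choice of $p$ this can be any monic cubic with constant term $-4\gamma$. We choose the roots $\beta/2$, $4$ and $2\gamma/\beta>4$. Then Lemma \ref{lem:escape} applies to $\tilde G_0$.

\textit{Step 2: The game $G_0$.}

The plane $E\cap\{U=0\}$ is spanned by the eigenvectors for $\lambda=4$ and $\lambda=2\gamma/\beta$. Their $w$-components are $(\lambda+2,1)$. Choose the inner product on $\mathbb R^2$ for which these two vectors are orthonormal, and denote its norm by $\|\cdot\|$. On the plane, $w$ determines the point and $\langle w,\Gamma(x,w)\rangle\ge4\|w\|^2$.

We give $\zeta=(x,w,\Delta,U)$ the maximum norm. By compactness of the unit sphere there are $\theta,C_1>0$ such that
\begin{equation}
\label{eq:cone}
U=0,\ \operatorname{dist}(\zeta,E)\le\theta|\zeta|\quad\Longrightarrow\quad|\zeta|\le C_1\|w\|,\quad\langle w,\Gamma(x,w)\rangle\ge3\|w\|^2.
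\end{equation}
Take $r_0$ from Lemma \ref{lem:escape} and put $h=r_0/(2C_1)$. Let $C_0$ be a Lipschitz constant, for $\|\cdot\|$, of $t\mapsto\Gamma(x(t),w(t))$ that is valid for all strategies and all rates within distance $1$ of the given ones. Put $t_1=h/C_0$.

Choose a smooth $\psi:\mathbb R^2\to[0,1]$ that vanishes for $\|w\|\le h(1+t_1/4)$ and equals $1$ for $\|w\|\ge h(1+t_1/2)$. Let $G_0$ be the entry game with
$$b=-x,\qquad\varphi=p\cdot w-K\psi(w).$$
By \eqref{eq:bound} we can fix $K$ so large that, along every flow,
\begin{equation}
\label{eq:wall}
\psi(w)=1\text{ on }[\tau+t_1/2,\tau+t_1]\quad\Longrightarrow\quad D(\tau)\le-2.
\end{equation}

\textit{Step 3: Proof of (i).}

Inside players use action 1 by Lemma \ref{lem:entry}. Let $\bar V(m)=(\beta I-Q^0(m))^{-1}r^0(m)$ be the value in $G$ of never choosing to enter, and put $\bar\sigma(m)=\sigma(m,\bar V(m))$. If $\bar\sigma(m)\le0$, then $\bar V(m)$ solves \eqref{eq:hjb}, so $\bar\sigma(m)$ is the true advantage of entering against the constant flow $m$. If $\bar\sigma(m)>0$, then never entering is not optimal, so entering is strictly optimal.

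In $G_0$ we have $\bar\sigma=-x$. In $G$, the function $\bar\sigma+x$ and its Lipschitz constant are therefore $O(\delta)$. By \eqref{eq:xw}, along a myopic trajectory $|\bar\sigma|$ decreases at a speed of at least $\frac18$ until it vanishes, and then it stays zero. In particular, a stationary equilibrium $(m^*,a^*)$ satisfies $\bar\sigma(m^*)=0$. By \eqref{eq:xw} it lies within $O(\delta)$ of $(m^\circ,\frac13)$.

Fix such an equilibrium and a myopic trajectory with $\bar\sigma=0$. Then $x-x^*=O(\delta|w-w^*|)$ and $\dot x=O(\delta|\dot m|)$. The second relation forces $a-a^*=O(|m-m^*|)$. Hence
$$\dot w=\Gamma(0,w-w^*)+O(\delta|w-w^*|).$$
The linear map $\Gamma(0,\cdot)$ has only the eigenvalue $-2$, so the trajectory converges to $m^*$. Thus $m^*$ is the only stationary equilibrium distribution, and the equation $\dot x=0$ determines $a^*$. Being unique, the equilibrium is essential.

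\textit{Step 4: For small $\delta$, the initial advantage $\sigma-\epsilon$ in (ii) is bounded away from zero.}

Otherwise there are games $G_k$ with $d_L(G_k,G_0)\to0$, numbers $0\ne\epsilon_k\to0$, and equilibria of $G_k^{\epsilon_k}$ that start at the stationary distribution $m^k$ of $G_k$ and whose initial advantage tends to zero. Compute $D$ in $G_0$ along these flows. Lemmas \ref{lem:value} and \ref{lem:entry} give $U=o(1)$ and $\Delta=D+o(1)$, uniformly in time. Since $m^k\to m^\circ$ and the initial advantage tends to zero, also $\Delta(0)\to0$. In the notation of Lemma \ref{lem:escape}, this means that $\zeta(0)\to0$.

Let $\tau_k$ be the first time at which $|\zeta|=r_0$ or $\|w\|=h$. Until then $\psi=0$. So the trajectory also solves \eqref{eq:local} for the game obtained from $G_k$ by removing the terms with $K\psi$, and these games converge to $\tilde G_0$ in $d_L$. By Lemma \ref{lem:escape}, $\tau_k<\infty$ for large $k$, and every limit point of $\zeta(\tau_k)$ satisfies the premise of \eqref{eq:cone}. Such a point has norm at most $C_1h=r_0/2$. Hence at time $\tau_k$, for large $k$,
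$$\|w\|=h,\qquad\langle w/h,\Gamma(x,w)\rangle\ge3h-o(1).$$

The players cannot stop this motion in time. Indeed, $\dot w=\Gamma(x,w)+o(1)$ whatever they do, so for $0\le t\le t_1$,
$$\langle w(\tau_k)/h,\ \dot w(\tau_k+t)\rangle\ge3h-C_0t-o(1)\ge h.$$
Thus $\|w(\tau_k+t)\|\ge h(1+t)$, and \eqref{eq:wall} gives $D(\tau_k)\le-2$. This contradicts $|\Delta(\tau_k)|\le r_0+o(1)$, since $r_0\le1$.

\textit{Step 5: Conclusion.}

The advantage is Lipschitz in time, with a constant that is uniform over the games and equilibria considered. By Step 4 it keeps its sign on a fixed interval $[0,t_0]$. There we have $a\equiv1$ or $a\equiv0$. If $t_0$ and $\delta$ are small, \eqref{eq:xw} gives $\dot x\ge\frac18$ throughout or $\dot x\le-\frac18$ throughout. This proves (ii).
\end{proof}

With rates that depend on the distribution, three states suffice and the equilibrium can be strict. Theorem \ref{thm:strict} below shows that it cannot then be asymptotically stable under myopic adjustment.

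\begin{theorem}
\label{thm:three}
There are a game $G_0$ with three states, two actions and smooth data, and $\delta,t_0>0$, such that every $G$ with $d_L(G,G_0)<\delta$ has the following properties.
\begin{itemize}
\item[(i)] Against every constant flow, action 1 is the only optimal action in every state. The stationary equilibrium $(m^*,\pi^*)$ is unique and essential.
\item[(ii)] If the rate from state 3 to state 2 is raised by $\epsilon\in(0,\delta)$, then every dynamic equilibrium with $m(0)=m^*$ uses action 2 in state 1 during $[0,t_0]$, and $m_1(t)-m_1^*\ge t/20$ there.
\end{itemize}
In particular, $G$ has no dynamically essential stationary equilibrium.
\end{theorem}

\begin{proof}
\textit{Step 1: The game.}

We use the coordinates $\xi=(y,z)=(\frac13-m_1,\ m_2-m_3)$ with the maximum norm. Choose a smooth field $f$ that equals $(y,2z)$ near $0$, equals $-\xi$ outside a small disc, and has no zero other than $0$. To obtain it, deform the matrix $\operatorname{diag}(1,2)$ into the identity as the radius grows, and then rotate it by an angle that grows from $0$ to $\pi$.

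Let $\nu(m)$ be the distribution with coordinates $\xi+f(\xi)$. If the disc is small, all its entries exceed $\frac14$. Under action 1 every player jumps to each other state $j$ at rate $\nu_j(m)$. Action 2 in state 1 lowers both leaving rates by $\frac14$. Thus $\alpha=\frac12$, $\gamma=\beta+\frac12$ and
$$\dot\xi=f(\xi)-\tfrac12(1-a)\,m_1\,(1,0).$$

Choose $h\le\frac1{100}$ such that $f=(y,2z)$ for $|\xi|\le5h$. Let $\psi$ be smooth, with values in $[0,1]$, equal to $0$ for $|\xi|\le2h$ and equal to $1$ for $|\xi|\ge3h$. Let $G_0$ be the entry game with $b\equiv1$ and $\varphi=-K\psi$. The flows of all games within distance $1$ have a common speed bound that does not depend on $K$. By \eqref{eq:bound} we can therefore fix $K$ such that, along these flows,
\begin{equation}
\label{eq:wall2}
|\xi(t)|\ge4h\text{ for some }t\in[\tau,\tau+5]\quad\Longrightarrow\quad D(\tau)<-2.
\end{equation}

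\textit{Step 2: The dynamics under action 1.}

The field of $G$ under action 1 differs from $f$ by $O(\delta)$, uniformly and in the Lipschitz constant. Its zeros lie within $O(\delta)$ of $0$, where it is injective. Together with Lemma \ref{lem:entry} this proves (i).

Now raise the rate as in (ii) and let $\xi'=(y',z')=\xi-\xi^*$. Under action 1, for $|\xi|\le5h$,
$$\dot y'=y'+O(\delta|\xi'|),\qquad\dot z'=2z'+2\epsilon m_3+O(\delta|\xi'|).$$
This field points strictly into the cone $\{|y'|\le z'\}$ along its boundary, and $\dot z'\ge\epsilon/2$ in the cone. So the trajectory from $m^*$ stays in the cone and reaches $z'=h$ in finite time.

\textit{Step 3: Every equilibrium in (ii) has $s(0)<-1$.}

Compute $D$ and $s$ in $G_0$. By Lemma \ref{lem:entry} there is an $\eta=O(\delta)$ such that $a=1$ when $s>\eta$ and $a=0$ when $s<-\eta$. Suppose that $s(0)\ge-1$. Let $\tau$ be the first time at which $s\le\eta$ or $z'=h$. By Step 2, $\tau<\infty$ and $|\xi(\tau)|\le h+O(\delta)$. Moreover $s(\tau)\ge-1$, that is, $D(\tau)\ge-2$.

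Let $\mathcal E=\{|z|\ge0.9h\}\cup\{y\le-0.9h\}$. From any point of $\mathcal E$, whatever the players do in state 1, $|z|$ rises or $y$ falls at a speed of at least $0.8h$ until $|\xi|\ge4h$. This takes at most $4$ units of time. By \eqref{eq:wall2} we have a contradiction once we show that $\mathcal E$ is reached by time $\tau+1$.

This is clear if $z'(\tau)=h$. Otherwise $s(\tau)\le\eta$. As long as $|\xi|\le2h$, equation \eqref{eq:D} then gives
\begin{equation}
\label{eq:sfalls}
\dot s=\gamma(s-1)+\tfrac12s_+\le-\gamma/2.
\end{equation}
After a time $O(\delta)$ we thus have $a=0$ and $\dot y\le-\frac1{20}$. So the flow reaches $\mathcal E$ by time $\tau+1$, and before $|\xi|$ reaches $2h$.

\textit{Step 4: Conclusion.}

By the speed bound, $|\xi|\le2h$ on a fixed interval $[0,t_0]$. By Step 3 and \eqref{eq:sfalls}, $s<-1$ on this interval. Hence $a=0$ and $\dot y\le-\frac1{20}$ there.
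\end{proof}

\section{Two Criteria for Permanent Essentiality}
\label{sec:positive}

We now identify two situations in which a stationary equilibrium does survive. The second criterion of \citet{NeumannC} asks for a unique optimal strategy and an essential rest point of the induced dynamics. By Theorem \ref{thm:three} this does not suffice for dynamic essentiality. It does suffice if the rest point is asymptotically stable.

\begin{theorem}
\label{thm:strict}
Let $(m^*,\pi^*)$ be a stationary equilibrium of $G\in\mathcal G$ such that $\pi^*$ is the only optimal stationary strategy against $m^*$. If $m^*$ is asymptotically stable for $\dot m=mQ^{\pi^*}(m)$, then the equilibrium is permanently essential.
\end{theorem}

\begin{proof}
Let $\eta>0$. Choose $r_0<\eta/2$ and $t_1>0$ such that all solutions starting within $r_0$ of $m^*$ stay within $\eta/2$ and are within $r_0/2$ at time $t_1$. Let $G'$ be close to $G$. By Gronwall's inequality, the solutions for $G'$ under $\pi^*$ differ from those for $G$ by less than $r_0/2$ on $[0,t_1]$. By iteration, the solution for $G'$ that starts at $m^*$ stays within $\eta$ forever.

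If $\eta$ and $d(G,G')$ are small, Lemma \ref{lem:value} shows that the values along this flow are uniformly close to the stationary value. The maximizers in \eqref{eq:hjb} are then those of $\pi^*$, so the flow is an equilibrium of $G'$.
\end{proof}

\begin{remark}
This criterion applies to the game $G_0$ of Theorem \ref{thm:horizon}. Thus even a unique and permanently essential equilibrium need not be a limit of finite horizon equilibria. The criterion also explains the use of $d_L$ in Theorem \ref{thm:three}. A perturbation that is small in $d$ can make the rates constant near $m^*$, which makes $m^*$ asymptotically stable.
\end{remark}

For the second criterion let $S=2$, with any number of actions. Put $y=m_2$ and $D=V_2-V_1$. The optimal actions in states 1 and 2 maximize $r_{1a}+Q_{12a}D$ and $r_{2a}-Q_{21a}D$, respectively. Let $H_1(y,D)$ and $H_2(y,D)$ be these maxima. Let $F(y,D)$ be the convex hull of the numbers $(1-y)Q_{12a}-yQ_{21a'}$ with $a$ and $a'$ optimal. Every equilibrium satisfies
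\begin{equation}
\label{eq:two}
\dot y\in F(y,D),\qquad\dot D=\beta D+H_1(y,D)-H_2(y,D),
\end{equation}
with a bound on $D$ that does not depend on the horizon. The map $F$ is upper semicontinuous with compact convex values, so locally uniform limits of solutions are solutions. The optimal rate $Q_{12a}$ is nondecreasing in $D$ and the optimal rate $Q_{21a}$ is nonincreasing in $D$. Hence
\begin{equation}
\label{eq:monotone}
D<D'\quad\Longrightarrow\quad\max F(y,D)\le\min F(y,D').
\end{equation}

The right-hand side of the equation for $D$ increases in $D$ with slope at least $\beta$. Its zero $\bar D(y)$ is continuous in $y$. Put $\bar F(y)=F(y,\bar D(y))$. The stationary equilibrium distributions are the points with $0\in\bar F(y)$. Between them $\bar F$ has a constant strict sign, and $\bar F(0)\ge0\ge\bar F(1)$.

\begin{lemma}
\label{lem:max}
Let $(y,D)$ be a bounded solution of \eqref{eq:two} on $\mathbb R$, or on $[0,\infty)$ with $\sup y>y(0)$. Then $\bar F(\sup y)$ contains a nonnegative number. The symmetric statement holds for $\inf y$.
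\end{lemma}

\begin{proof}
Put $Y=\sup y$. If the supremum is not attained, we pass to a limit of time translates, which is a bounded solution on $\mathbb R$ that attains it. Suppose that $\bar F(Y)<0$. By upper semicontinuity and \eqref{eq:monotone} there is an $\eta>0$ such that $F(y,D)<0$ for $y$ near $Y$ and $D\le\bar D(Y)+\eta$.

At every time with $y=Y$ we have $D\ge\bar D(Y)+\eta$, since otherwise $y$ would be strictly decreasing around that time. Hence $\dot D\ge\beta\eta$ at such times. As $D$ is bounded, a maximal interval $[t_1,t_2]$ on which $y=Y$ is compact. There are thus $t_1'<t_1$ and $t_2'>t_2$ with $y(t_1'),y(t_2')<Y$ such that $D$ is strictly increasing on $[t_1',t_2']$.

The Lipschitz function $y$ maps null sets to null sets, and it maps the set where $\dot y=0$ to a null set. So for almost every level slightly below $Y$ there are times $u<t_1$ and $v>t_2$ in $[t_1',t_2']$ at which $y$ equals this level, \eqref{eq:two} holds, and $\dot y(u)>0>\dot y(v)$. Since $D(u)<D(v)$, this contradicts \eqref{eq:monotone}.
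\end{proof}

\begin{theorem}
\label{thm:two}
Let $G\in\mathcal G$ have two states.
\begin{itemize}
\item[(i)] If $G$ has finitely many stationary equilibrium distributions, then at least one stationary equilibrium is permanently essential.
\item[(ii)] If $G$ has only one stationary equilibrium distribution $m^*$, then for every $\eta>0$ there is a $T_0$ such that every equilibrium with horizon $T$ satisfies $|m(t)-m^*|<\eta$ for $T_0\le t\le T-T_0$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), let $y^*$ be the smallest zero of $\bar F$ that equals $1$ or has $\bar F<0$ immediately to its right. Then $y^*=0$, or $\bar F>0$ immediately to its left. Let $I=[y_-,y_+]$ be a small neighbourhood of $y^*$ in $[0,1]$. Thus $\bar F(y_+)<0$ unless $y_+=1$, and $\bar F(y_-)>0$ unless $y_-=0$. By Lemma \ref{lem:value} these inequalities persist in every game $G'$ that is close to $G$.

Let $G''\in\mathcal G$ be the game whose data at $y$ are those of $G'$ at the nearest point of $I$. For fixed rates, $(1-y)Q_{12a}-yQ_{21a'}$ is nonincreasing in $y$. So in $G''$ we have $\bar F<0$ to the right of $I$ and $\bar F>0$ to the left of $I$. By Lemma \ref{lem:max}, an infinite horizon equilibrium of $G''$ that starts at $y^*$ never leaves $I$. It is therefore an equilibrium of $G'$. This proves (i).

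If (ii) fails, a limit of time translates of equilibria is a bounded solution of \eqref{eq:two} on $\mathbb R$ with $y(0)\ne y^*$. By uniqueness, $\bar F<0$ on $(y^*,1]$ and $\bar F>0$ on $[0,y^*)$. Lemma \ref{lem:max} then gives $\sup y\le y^*\le\inf y$, a contradiction.
\end{proof}

We close with the consequences for applications. The consumer choice model of \citet{NeumannA} has two states and constant irreducible rates. By Theorem \ref{thm:strict}, each of its equilibria with a unique optimal strategy is permanently essential. Whenever its stationary equilibrium is unique, Theorem \ref{thm:two} shows that this equilibrium, mixed or not, is permanently essential and describes all long horizons. In models with three or more states, uniqueness and essentiality imply neither conclusion, and with four or more states this remains so even if every myopic trajectory converges. There, both conclusions need a separate argument.

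\end{document}
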